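# Accelerated Federated Learning for Every Pattern of Device Unavailability

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning, the server cannot choose which devices answer it. For smooth, strongly convex local objectives, Gu, Huang, Zhang and Huang (2021) obtained a noise term governed by the average number of inactive rounds. Their theorem restricts how long a device may be absent, and it contains a polynomial term in the longest absence. We propose Paced Acceleration with Corrected Estimates (PACE), which removes the restriction, the dependence on the longest absence, and the dependence on data heterogeneity. Its initial error decays exponentially, and the square root of the condition number multiplies only a root-mean-square number of inactive rounds. With exact gradients, we determine the optimal exponent for zero-respecting algorithms, up to an absolute constant, for every individual availability pattern. PACE attains this exponent without knowing the pattern. For periodic participation with noise, it is optimal up to logarithmic factors and improves on accelerated Malenia SGD by a factor that can be polynomial in the number of devices.

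## 1 Introduction

Federated learning (FL) trains one model on data held by many devices [2]. Devices leave and return at times that the server does not control. A server that ignores absent devices optimizes the wrong objective, and a server that waits for them moves at the speed of the slowest.

Gu et al. [1] studied this problem for $N$ devices whose objectives are $L$-smooth and $\mu$-strongly convex. An active device computes $K$ stochastic gradients of variance at most $\sigma^2$ per round. Write $\kappa=L/\mu$, and let $\tau(t,i)$ be the number of rounds since device $i$ was last active. Assuming $\tau(t,i)\le t_0+t/(40\kappa^{3/2})$, their main theorem bounds the error of their algorithm MIFA by

$$
O\left(\frac{(\bar\tau_T+1)\sigma^2}{\mu NKT}+\frac{\tau_{\max,T}^2\,L(D+\kappa\sigma^2)+A}{\mu^2T^2}\right).\tag{1}
$$

Here $\bar\tau_T$ and $\tau_{\max,T}$ are the average and maximum of $\tau(t,i)$, the quantity $D$ measures heterogeneity, and $A$ collects local drift and initial error. They asked whether $\tau_{\max,T}$ can be removed.

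The strongest later guarantee that we know for this setting comes from accelerated Malenia SGD [3, 4], which hears from every device before each step. If device $i$ answers once every $\pi_i$ rounds, it reaches accuracy $\epsilon$ in

$$
\widetilde O\left(\sqrt\kappa\,\pi_{\max}+\frac{\bar\pi\sigma^2}{\mu NK\epsilon}\right)\tag{2}
$$

rounds, where $\pi_{\max}$ and $\bar\pi$ are the largest and mean periods. This is optimal when only the *average* objective is assumed smooth [5, Eq. (7)]. We show that it can be improved under the per-device assumptions of [1]. The paper makes four contributions.

- We propose PACE, which advances whenever its stored gradients are recent enough in a mean-square sense.
- We prove a bound for arbitrary patterns that keeps the leading term of (1), involves neither $\tau_{\max,T}$ nor $D$, and forgets the initial error at an accelerated linear rate (Theorem 5.1).
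- For exact gradients, we prove upper and lower bounds whose exponents match up to an absolute constant on each pattern separately (Theorem 5.2).
- For periodic participation, we replace $\sqrt\kappa\,\pi_{\max}$ in (2) by $\sqrt\kappa\,\pi_{\rm rms}+\pi_{\max}$, where $\pi_{\rm rms}$ is the root-mean-square period. The result is optimal up to logarithmic factors (Corollary 5.1).

## 2 Related work

**Federated learning.** Wang and Ji [6] give a unified analysis of federated averaging under several kinds of participation. Xiang et al. [7] treat independent, non-stationary availability, and Ying et al. [8] obtain linear convergence under random participation. Our analysis assumes no probability model.

**Asynchronous distributed optimization.** Incremental aggregated gradient methods have rates in terms of the maximum delay, for exact gradients [9] and for stochastic ones [10]. Wu et al. [11] adapt step sizes to observed delays. DREAM [12] keeps the $\sqrt\kappa$ dependence under delays and matches the lower bound of [13], which concerns a fixed delay.

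**Comparison with the closest work.** Gradient sliding queries different summands at different frequencies [14, 15], on a schedule that the algorithm chooses. Zhang and Jaillet [16] allow known periodic schedules. They prove sublinear rates for nonsmooth problems, and an average of squared periods already appears in their strongly convex bound. Here the schedule is arbitrary and unknown, and the rate for exact gradients is linear. Tyurin [4] proves bounds that are tight for each computation pattern. They concern non-convex problems in which only the average objective is smooth, and there waiting for every device is optimal.

Several of our tools are borrowed. Stored gradients come from [1, 9], and estimate sequences from Nesterov [17]. Querying at a running average and correcting by gradient differences follows Lan and Zhou [18]. Proximal terms centered at several old iterates appear in [16]. Our variance test extends the harmonic-mean rule of [3], and the noise analysis uses Rademacher–Menshov dyadic chaining. The lower bound splits a chain among devices, as Arjevani and Shamir do [19]. To fit the chain to an arbitrary pattern, we build it from the multipliers of a convex program.

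## 3 Problem Setup

The goal is to minimize $f(w)=\frac1N\sum_{i=1}^N f_i(w)$ over $\mathbb R^d$. Let $w_*$ be the minimizer and $f_*=f(w_*)$. The starting point is $w_0$, and $\Delta>0$ is a known upper bound on $f(w_0)-f_*$.

In round $t$, each device in a set $\mathcal A(t)\subseteq[N]$ receives a point, computes $K$ stochastic gradients of its objective, and replies. We call the sequence $(\mathcal A(t))_{t\ge1}$ the *pattern*. It is arbitrary and is revealed one round at a time, but it does not depend on the gradient noise. As in [1], we take $\mathcal A(1)=[N]$.

Throughout, $C$ and the constants hidden by $O$ and $\Omega$ are absolute.

## 4 Paced Acceleration with Corrected Estimates (PACE)

Set

$$
h=\frac1{4\sqrt\kappa},\qquad A_k=e^{hk},\qquad a_0=1,\qquad a_k=A_k-A_{k-1}\quad(k\ge1),
$$

and define $\psi(x)=\cosh x-1$ and $\omega(r)=r\log_2^3(2r)$. The server keeps a model $w_k$ and an auxiliary point $x_k$. *Phase $k$* consists of the rounds in which it broadcasts $w_k$.

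**When to update.** Consider the end of a round in phase $k$. Let $r_i$ be $k$ minus the last phase in which device $i$ replied. If $r_i=0$, put $c_i=1/n_i$, where $n_i$ counts its replies in this phase. Otherwise put $c_i=\omega(r_i)$. The phase ends once both of the following tests pass:

$$
\frac1N\sum_i\psi(2hr_i)\le4h^2,\tag{S}
$$

$$
\frac{h\sigma^2}{\mu NK}\cdot\frac1N\sum_i c_i\le\Delta e^{-hk/2}.\tag{V}
$$

When all $hr_i$ are small, (S) asks that the mean of $r_i^2$ be at most about $2$. A few devices may therefore be very stale.

**How to update.** Let $S_k$ be the set of devices that replied in phase $k$. Both tests are evaluated only after round 1, so $S_0=[N]$. Put $p_i(k)=\max\{p\le k:i\in S_p\}$ and $p_i(-1)=0$. For $i\in S_k$, store

$$
g_{i,k}=\mu^{-1}(\text{mean of the gradients sent by device }i\text{ in phase }k)-w_k .
$$

Define

$$
s_{p,k}(u)=A_k(w_k-u)-A_p(w_p-u),\qquad
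B_k=\frac\kappa N\sum_i\frac{(A_k-A_{p_i(k-1)})^2}{A_{p_i(k-1)}}.
$$

An interval $[j,l]$ is *dyadic of level $v\ge0$* if $l-j=2^v$ and $j$ is a nonnegative multiple of $2^v$. For $v\ge1$, give it the weight $m_{j,l}=A_j/(2(v+1)(v+2))$. Non-dyadic intervals have weight zero. The weights $m_{k,k+1}$ are fixed by

$$
\sum_{j\le k<l}m_{j,l}=A_k-B_k.\tag{3}
$$

At the end of phase $k$, write $\hat g_{i,p}(x)=g_{i,p}+\frac{\kappa}{A_p}s_{p,k}(x)$. The point $x_{k+1}$ is the solution $x$ of

$$
\begin{aligned}
&\sum_{j\le k}m_{j,k+1}(x-x_j)+a_{k+1}\Big(x+\frac1N\sum_i\hat g_{i,p_i(k)}(x)\Big)\\
&\qquad+\frac1N\sum_{i\in S_k}(A_k-A_{p_i(k-1)})\big(g_{i,k}-\hat g_{i,p_i(k-1)}(x)\big)=0 .
\end{aligned}\tag{4}
$$

The first term pulls toward earlier points. The second steps along the stored gradients. The third corrects each returning device's estimate over the whole period during which it was used.

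> **Algorithm 1 (PACE).** Input: $w_0,\mu,L,\sigma,\Delta$. Set $x_0=w_0$ and $k=0$. In each round $t$:
>
> 1. Send $w_k$ to $\mathcal A(t)$. Each active device returns the mean of $K$ stochastic gradients at $w_k$.
> 2. If (S) and (V) hold, compute $x_{k+1}$ from (4), set $w_{k+1}=(A_kw_k+a_{k+1}x_{k+1})/A_{k+1}$, and increase $k$ by one.
>
> Let $k_T$ be the value of $k$ after round $T$. The output is $\widehat w_T=w_{k_T}$.

**Discussion on implementation.** Equation (4) is linear in $x$ with a positive scalar coefficient (Lemma A.1), so the update is explicit. The server stores $O(1)$ vectors per device and $O(\log(k+2))$ old points $x_j$. It does not need to know $T$.

## 5 Convergence Analysis for strongly convex objective functions

**Definition 5.1 (Inactivity).** Following [1], let $\tau(t,i)=t-\max\{t'\le t:i\in\mathcal A(t')\}$. With $t$ ranging over $1,\dots,T$, put

$$
\bar\tau_T=\frac1{NT}\sum_{t,i}\tau(t,i),\qquad d_t=\frac1N\sum_i\tau(t,i)^2,\qquad \bar d_T=\frac1T\sum_t d_t,
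$$

$$
\tilde\tau_T=\frac1{NT}\sum_{t,i}(\tau(t,i)+1)\log^3\Big(e+\frac{\sqrt\kappa\,\tau(t,i)}T\Big),\qquad
\Gamma_T=\sqrt\kappa+\frac1T\sum_t\Big(\sqrt{\kappa d_t}+\max_i\tau(t,i)\Big).
$$

**Assumption 1.** Every $f_i$ is $L$-smooth and $\mu$-strongly convex.

**Assumption 2.** Conditionally on all earlier oracle calls, each stochastic gradient is unbiased and has variance at most $\sigma^2$. Simultaneous calls are placed in a fixed order.

**Theorem 5.1.** *Under Assumptions 1 and 2, for every pattern and every $T\ge1$, PACE satisfies*

$$
\mathbb E f(\widehat w_T)-f_*=O\left(\frac{\tilde\tau_T\,\sigma^2}{\mu NKT}+\Delta\exp\Big(-\frac{T}{320\,\Gamma_T}\Big)\right).
$$

*In particular,*

$$
\mathbb E f(\widehat w_T)-f_*=O\left(\frac{(\bar\tau_T+1)\sigma^2}{\mu NKT}+\frac{\sqrt\kappa\,\bar d_T\,\sigma^2}{\mu NKT^2}+\Delta\exp\Big(-\frac{T}{320\,\Gamma_T}\Big)\right).\tag{5}
$$

The first terms of (1) and (5) agree. The second term of (5) is smaller than the $\tau_{\max,T}^2\sigma^2$ term of (1) by a factor of at least $NK\kappa^{3/2}$. Moreover,

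$$
\tilde\tau_T\le C(\bar\tau_T+1)\log^3(2\kappa),\qquad \Gamma_T\le\sqrt\kappa+(N+\sqrt{N\kappa})\,\bar\tau_T .\tag{6}
$$

Thus the error can also be bounded using no statistic of the pattern other than $\bar\tau_T$.

For exact gradients we can identify the rate on each pattern. Let $k_T^\circ$ be the number of phases completed in $T$ rounds when only test (S) is applied, and put

$$
\Lambda_T=k_T^\circ/\sqrt\kappa .
$$

This number depends only on $\kappa$ and the pattern.

Adapting [20], we call an algorithm *zero-respecting* if it starts at $0$ and its queries and output are supported on coordinates already seen to be nonzero in some gradient. A device sees all gradients from earlier rounds, and its own earlier gradients from the current round. PACE and MIFA started at $0$ are both zero-respecting.

**Theorem 5.2.** *Fix any pattern and any $T\ge1$, and let $\sigma=0$.*

*(a) Under Assumption 1, PACE satisfies $f(\widehat w_T)-f_*\le2\Delta e^{-\Lambda_T/4}$.*

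*(b) If $N\ge2$ and $\kappa\ge2$, there are quadratics satisfying Assumption 1, with $f(0)-f_*=\Delta$, on which the output $w$ of every zero-respecting algorithm after $T$ rounds obeys*

$$
f(w)-f_*\ge\frac{\Delta}{12}\,e^{-120\Lambda_T}.
$$

*This holds even if the algorithm knows the pattern and takes arbitrarily many local steps.*

The next bound concerns the noise. It is a standard two-point argument, related to the lower bounds in [1, 5], and we include it for completeness. Let $T_i$ be the number of rounds up to $T$ in which device $i$ is active.

**Proposition 5.1.** *For every pattern and every randomized algorithm, some instance satisfying Assumptions 1 and 2 and $f(0)-f_*\le\Delta$ forces an expected error of at least*

$$
\frac14\min\Big\{\Delta,\ \frac{\sigma^2}{8\mu N^2K}\sum_i\frac1{T_i}\Big\}.
$$

**Remark 5.1.** If every device is active infinitely often, then every phase ends, and PACE converges by Theorem A.1. For $\sigma>0$, Proposition 5.1 shows that no algorithm has vanishing worst-case error otherwise.

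**Remark 5.2.** Once every device has replied in a phase, (S) holds and (V) becomes the harmonic-mean rule of Malenia SGD. A phase therefore never lasts longer than that rule, with the same threshold, would require.

### 5.1 Case Study: periodic participation

Suppose device $i$ is active in rounds $1,1+\pi_i,1+2\pi_i,\dots$. Put $\pi_{\rm rms}=(\frac1N\sum_i\pi_i^2)^{1/2}$.

**Corollary 5.1.** *For $\epsilon\le\Delta/2$, PACE reaches expected error $\epsilon$ within*

$$
O\left((\sqrt\kappa\,\pi_{\rm rms}+\pi_{\max})\log\frac\Delta\epsilon+\frac{\bar\pi\sigma^2}{\mu NK\epsilon}\log^3(2\kappa)\right)
$$

*rounds. If $N,\kappa\ge2$ and $\epsilon\le\Delta(2+N/\kappa)^{-C}$ for a large enough $C$, every zero-respecting algorithm needs, in the worst case,*

$$
\Omega\left(\Big(\sqrt\kappa\,\pi_{\rm rms}+\frac{\pi_{\max}}{\log(2+N/\kappa)}\Big)\log\frac\Delta\epsilon+\frac{\bar\pi\sigma^2}{\mu NK\epsilon}\right)
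$$

*rounds.*

For example, take $\pi_i=\lceil\sqrt{N/i}\,\rceil$ and $\kappa\ge N$. The first term of (2) is of order $\sqrt{\kappa N}$, whereas ours is of order $\sqrt{\kappa\log N}$.

## 6 Conclusions and Discussions

When every local objective is smooth and strongly convex, acceleration does not require waiting for every device. One test on the ages of the stored gradients gives the optimal exponent on every pattern. The dependence on $\tau_{\max,T}$ questioned in [1] is therefore not inherent to the problem. We do not decide whether MIFA itself needs it.

Some limitations remain. Unlike MIFA, PACE uses $\sigma$ and $\Delta$, although an overestimate of $\Delta$ costs only logarithmically many rounds. We do not know whether the logarithm in $\tilde\tau_T$ is necessary. Theorem 5.2(b) chooses the objective after the pattern, so it does not preclude faster rates when the pattern is random and independent of the objective. Non-convex objectives are not treated here.

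## A Proof of convergence for smooth and strongly convex objective functions

We first bound the error by the number of completed phases, and then count the phases.

**Theorem A.1.** *Under Assumptions 1 and 2, let $n=k_T$. Then $\mathbb Ef(w_n)-f_*\le C\Delta e^{-hn/2}$. If $\sigma=0$, then $f(w_n)-f_*\le2\Delta e^{-hn}$.*

When $\sigma=0$, test (V) always passes and $hn=\Lambda_T/4$. Theorem 5.2(a) is therefore a special case.

### A.1 Additional notation

Let $F_i(w)=f_i(w)/\mu-\frac12\|w\|^2$. This function is convex and $\kappa$-smooth. Put $y_{i,k}=\nabla F_i(w_k)$, and put $\xi_{i,k}=g_{i,k}-y_{i,k}$ for $i\in S_k$. Let $n_{i,k}$ and $c_{i,k}$ be the values of $n_i$ and $c_i$ at the end of phase $k$.

The tests do not involve gradients, so the phases and weights are deterministic. By Assumption 2, the $\xi_{i,k}$ are pairwise orthogonal in $L^2$. Each has mean zero given the history before phase $k$, and

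$$
\mathbb E\|\xi_{i,k}\|^2\le\frac{\sigma^2}{\mu^2Kn_{i,k}}.
$$

For $p\le k$ and $u\in\mathbb R^d$, define

$$
U_i(p,k)=A_p\big(F_i(w_p)-F_i(u)\big)+\langle y_{i,p},s_{p,k}(u)\rangle+\frac\kappa{2A_p}\|s_{p,k}(u)\|^2,
$$

$$
R_i(p,k)=\frac\kappa{2A_p}\Big\|s_{p,k}(u)-\frac{A_p}\kappa(y_{i,k}-y_{i,p})\Big\|^2 .
$$

The potential is

$$
\Phi_k(u)=\frac1N\sum_iU_i(p_i(k-1),k)+\frac12\sum_{j=0}^ka_j\big(\|x_j\|^2-\|u\|^2\big)+\frac12\sum_{j\le k<l}m_{j,l}\|x_j-u\|^2 .
$$

The update of $w_k$ gives $A_kw_k=\sum_{j\le k}a_jx_j$ and $s_{p,k}(u)=\sum_{j=p+1}^ka_j(x_j-u)$.

The function $\psi$ is even and convex. Its power series gives $\psi(x)\ge x^2/2$ for all $x$, $\psi(x)\le x^2$ for $|x|\le1$, and $\psi(bx)\ge b^2\psi(x)$ for $b\ge1$.

### A.2 Preliminary lemmas

**Lemma A.1 (Weights).** *Every dyadic interval $[j,l]$ of level $v\ge0$ with $j\le n$ has $m_{j,l}\ge A_j/(2(v+1)(v+2))$. Equation (4) has a unique solution.*

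*Proof.* We have $B_0=0$. At the end of phase $k$, convexity of $\psi$ and (S) give

$$
\frac{B_{k+1}}{A_{k+1}}=\frac{2\kappa}N\sum_i\psi(h(r_i+1))\le\kappa\Big(\frac1N\sum_i\psi(2hr_i)+\psi(2h)\Big)\le8\kappa h^2=\frac12 .
$$

Each level contributes exactly one interval to (3). The levels $v\ge1$ contribute at most $A_k\sum_{v\ge1}\frac1{2(v+1)(v+2)}=A_k/4$. Hence $m_{k,k+1}\ge A_k/4$, which is the claim for $v=0$. For $v\ge1$ the claim holds by definition.

Since $a_{k+1}(A_k-A_p)\le(A_{k+1}-A_p)^2/4$, the coefficient of $x$ in (4) is at least

$$
m_{k,k+1}+a_{k+1}-B_{k+1}/4\ge A_{k+1}/8>0.\qquad\square
$$

**Lemma A.2 (Refreshing a gradient).** *For $p\le k$, $U_i(k,k)\le U_i(p,k)-R_i(p,k)$.*

*Proof.* Drop the index $i$. Smoothness and convexity [17, Theorem 2.1.5] give

$$
F(w_k)-F(w_p)\le\langle y_k,w_k-w_p\rangle-\frac{\|y_k-y_p\|^2}{2\kappa},\qquad F(w_k)-F(u)\le\langle y_k,w_k-u\rangle .
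$$

Adding these with weights $A_p$ and $A_k-A_p$ yields

$$
U(k,k)\le A_p(F(w_p)-F(u))+\langle y_k,s_{p,k}(u)\rangle-\frac{A_p}{2\kappa}\|y_k-y_p\|^2 .
$$

Expanding the square in $R(p,k)$ shows that the right side equals $U(p,k)-R(p,k)$. $\square$

### A.3 The descent lemma

**Lemma A.3.** *For $k<n$ and every $u$,*

$$
\Phi_{k+1}(u)-\Phi_k(u)\le\langle E_k,u-x_{k+1}\rangle-\frac12\sum_{j\le k}m_{j,k+1}\|x_{k+1}-x_j\|^2,
$$

*where*

$$
E_k=\frac{a_{k+1}}N\sum_i\xi_{i,p_i(k)}+\frac1N\sum_{i\in S_k}(A_k-A_{p_i(k-1)})(\xi_{i,k}-\xi_{i,p_i(k-1)}).
$$

*Proof.* Write $x=x_{k+1}$. Apply Lemma A.2 to each $i\in S_k$, and use $p_i(k)=p_i(k-1)$ for the other devices. This gives $\Phi_{k+1}-\Phi_k\le\Psi$, where

$$
\begin{aligned}
\Psi(u)={}&\frac1N\sum_i\big[U_i(p_i(k),k+1)-U_i(p_i(k),k)\big]-\frac1N\sum_{i\in S_k}R_i(p_i(k-1),k)\\
&+\frac{a_{k+1}}2(\|x\|^2-\|u\|^2)+\frac12\sum_{l>k+1}m_{k+1,l}\|x-u\|^2-\frac12\sum_{j\le k}m_{j,k+1}\|x_j-u\|^2 .
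\end{aligned}
$$

The terms $F_i(u)$ cancel, so $\Psi$ is quadratic in $u$. Its first line has Hessian $(B_{k+1}-B_k)I$. By (3), its second line has Hessian

$$
\big[-a_{k+1}+(A_{k+1}-B_{k+1})-(A_k-B_k)\big]I=(B_k-B_{k+1})I .
$$

Thus $\Psi$ is affine, and it suffices to compute its value and gradient at $u=x$.

Since $s_{p,k+1}(x)=s_{p,k}(x)$ and $R_i\ge0$, we have

$$
\Psi(x)\le-\frac12\sum_{j\le k}m_{j,k+1}\|x_j-x\|^2 .
$$

The gradients in $u$ at $u=x$ are

$$
\nabla\big[U_i(p,k+1)-U_i(p,k)\big]=-a_{k+1}\Big(y_{i,p}+\frac\kappa{A_p}s_{p,k}(x)\Big),
$$

$$
\nabla R_i(p,k)=(A_k-A_p)\Big(y_{i,k}-y_{i,p}-\frac\kappa{A_p}s_{p,k}(x)\Big).
$$

Hence $-\nabla\Psi(x)$ is the left side of (4) with every $g$ replaced by $y$. By (4), that expression equals $-E_k$. $\square$

### A.4 Deriving the convergence bound

*Proof of Theorem A.1.* Strong convexity gives

$$
\Phi_0(w_*)=\frac{f(w_0)-f_*}\mu+\frac12\|w_0-w_*\|^2\le\frac{2\Delta}\mu .
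$$

Lemma A.2 and the inequality $A_n\|w_n\|^2\le\sum_{j\le n}a_j\|x_j\|^2$ give

$$
\Phi_n(w_*)\ge\frac{A_n}\mu(f(w_n)-f_*)+\frac12\sum_{j\le n}m_{j,n+1}\|x_j-w_*\|^2 .
$$

In this proof only, set $x_{n+1}=w_*$. For $I=[j,l]$, write $\delta_I=x_l-x_j$. Summing Lemma A.3 yields

$$
\frac{A_n}\mu(f(w_n)-f_*)\le\frac{2\Delta}\mu+\sum_{k<n}\langle E_k,w_*-x_{k+1}\rangle-\frac12\sum_Im_I\|\delta_I\|^2,\tag{7}
$$

where $I$ ranges over the dyadic subintervals of $[0,n+1]$. This proves the case $\sigma=0$.

**Collecting the noise.** Fix $p<n$ and $i\in S_p$. Put $p^-=p_i(p-1)$. Let $q$ be the first index with $p<q<n$ and $i\in S_q$, or let $q=n$ if there is none. The terms of (7) that contain $\xi_{i,p}$ add up to

$$
\frac1N\Big\langle\xi_{i,p},\ (A_p-A_{p^-})(w_*-x_p)-(A_p-A_{p^-})\,\delta_{[p,p+1]}+\sum_{j=p+1}^qa_j(x_{q+1}-x_j)\Big\rangle .\tag{8}
$$

For $q=n$, this uses the convention $x_{n+1}=w_*$. The first of the three terms has mean zero, because $x_p$ is determined before phase $p$.

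Split each interval $[j,q+1]$ into maximal dyadic intervals. There are at most two of each level, and their levels are at most $\log_2(q-p)$. The last sum in (8) becomes $\sum_{I\subseteq[p+1,q+1]}b_I\delta_I$, with deterministic coefficients $b_I\ge0$.

At each level, $\sum_Ib_I\le2(A_q-A_p)$. If $I$ starts at $j'$, then $b_I\le A_{j'}-A_p$ and $j'\le q$, so $b_I/A_{j'}\le(A_q-A_p)/A_q$. Lemma A.1 now gives

$$
\sum_I\frac{b_I^2}{2m_I}\le\frac{2(A_q-A_p)^2}{A_q}\sum_{0\le v\le\log_2(q-p)}(v+1)(v+2)\le4\log_2^3(2(q-p))\,\frac{(A_q-A_p)^2}{A_q}.
$$

The interval $[p,p+1]$ is not among these intervals. For it, the squared coefficient divided by $2m_{p,p+1}$ is at most $2(A_p-A_{p^-})^2/A_p$.

Sum (8) over $(i,p)$. Apart from the mean-zero terms, the result is $\sum_I\langle Z_I,\delta_I\rangle$, where each $Z_I$ is a deterministic linear combination of the $\xi_{i,p}$. For every realization of the noise,

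$$
\langle Z_I,\delta_I\rangle-\frac{m_I}2\|\delta_I\|^2\le\frac{\|Z_I\|^2}{2m_I}.
$$

Take expectations and use orthogonality. The cost of $[p,p+1]$ is zero for $p=0$, and for $p>0$ we assign it to the preceding reply phase of the same device. We obtain

$$
\frac{A_n}\mu\big(\mathbb Ef(w_n)-f_*\big)\le\frac{2\Delta}\mu+\frac{\sigma^2}{\mu^2N^2K}\sum_{(i,p)}W_{i,p},\tag{9}
$$

where

$$
W_{i,p}=\frac{(A_q-A_p)^2}{A_q}\Big(\frac{4\log_2^3(2(q-p))}{n_{i,p}}+\frac2{n_{i,q}}\Big).
$$

Here and below, the terms in $n_{i,q}$ and $c_{i,q}$ are omitted when $q=n$.

**Applying the variance test.** Put $r=q-p$, and note that $(A_q-A_p)/A_q\le hr$.

If $r=1$, then $W_{i,p}\le Ch^2(A_pc_{i,p}+A_qc_{i,q})$.

If $r\ge2$, then $W_{i,p}\le6h\,\omega(r)(A_q-A_p)$. The sequence $a_1,a_2,\dots$ increases and $a_{k+1}\le2hA_k$, so

$$
A_q-A_p\le4h\sum_{k=p+\lfloor r/2\rfloor}^{q-1}A_k .
$$

Each $k$ in this sum satisfies $p<k<q$ and $k-p\ge r/3$. Hence $\omega(r)\le C\omega(k-p)=Cc_{i,k}$.

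Together, the two cases give $\sum_pW_{i,p}\le Ch^2\sum_{k<n}A_kc_{i,k}$. By (V), the last term of (9) is at most

$$
\frac{Ch\Delta}\mu\sum_{k<n}e^{hk/2}\le\frac{2C\Delta}\mu e^{hn/2}.
$$

Dividing (9) by $A_n/\mu$ completes the proof. $\square$

### A.5 Proof of Theorem 5.1

By Theorem A.1, it is enough to bound $\Delta e^{-hn/2}$. For $0\le k\le n$, set

$$
G=16h\Gamma_T\ge4,\qquad\theta_k=e^{-h(n-k)/4},\qquad G_k=\big\lceil\max\{G,\ \theta_khT/40\}\big\rceil .
$$

If $(n+1)(G+1)>T/8$, then $h(n+1)>T/(160\Gamma_T)$, which gives the exponential term of the theorem. Assume from now on that $(n+1)(G+1)\le T/8$. Since $\sum_k\theta_k\le5/h$, we then have $\sum_kG_k\le T/4$.

**Finding many rounds in which (V) fails.** Consider a queue in which a job of size $G_k$ arrives at the start of the first round $t_k$ of phase $k$. The queue performs one unit of work in every round in which work is pending. It is busy in at most $T/4$ rounds. If it is idle in a round $t$ of phase $k$, then

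$$
t-t_j\ge G_j+\dots+G_k\qquad\text{for all }j\le k.\tag{10}
$$

A device with $r_i\ge1$ in that round was last active before round $t_{k-r_i+1}$. Therefore

$$
\tau(t,i)\ge G_{k-r_i+1}+\dots+G_k .\tag{11}
$$

Let $\mathcal R$ be the set of idle rounds $t\le T$ that do not end a phase and that satisfy $\sqrt{\kappa d_t}+\max_i\tau(t,i)\le4\Gamma_T$. At most $n\le T/8$ rounds end a phase. By Markov's inequality, at most $T/4$ rounds violate the last condition. Thus $|\mathcal R|\ge3T/8$.

Fix $t\in\mathcal R$, lying in phase $k$. By (11), $2hr_i\le\tau(t,i)/(8\Gamma_T)\le1/2$. Consequently,

$$
\frac1N\sum_i\psi(2hr_i)\le\frac{d_t}{64\Gamma_T^2}\le\frac1{4\kappa}=4h^2 .
$$

So (S) holds, and (V) must fail. Multiplying the failed test by $\theta_k^2$ gives

$$
\Delta e^{-hn/2}<\frac{h\sigma^2}{\mu NK}\cdot\frac1N\sum_i\theta_k^2c_i .\tag{12}
$$

**Devices with $r_i\ge1$.** Since $hr_i\le1/4$, each index $j$ in (11) has $\theta_j\ge\theta_k/2$. Hence $r_i\le80\,\tau(t,i)/(\theta_khT)$. The function $\theta\log^3(e/\theta)$ is bounded on $(0,1]$, so

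$$
\theta_k^2c_i=\theta_k^2\,\omega(r_i)\le\frac{C\,\tau(t,i)}{hT}\log^3\Big(e+\frac{\sqrt\kappa\,\tau(t,i)}T\Big).\tag{13}
$$

**Devices with $r_i=0$.** By (10), the $G_k$ rounds ending at $t$ lie in phase $k$. Device $i$ is active in at most $n_i$ of them. Cutting just before each active round divides them into at most $2n_i$ stretches. On a stretch of length $b$, the values $\tau(\cdot,i)+1$ sum to at least $b^2/2$. By Cauchy–Schwarz, their total is at least $G_k^2/(4n_i)$. Therefore

$$
\theta_k^2c_i=\frac{\theta_k^2}{n_i}\le\frac{160}{hT}\cdot\frac1{G_k}\sum_{s=t-G_k+1}^t(\tau(s,i)+1).\tag{14}
$$

Now sum (12) over $t\in\mathcal R$. A round $s$ of phase $k$ appears in (14) for at most $G_k$ values of $t$, all of which lie in phase $k$. Thus (13) and (14) give

$$
\frac{3T}8\,\Delta e^{-hn/2}\le\frac{C\,\tilde\tau_T\,\sigma^2}{\mu NK}.
$$

This proves the first bound. Since $\log^3(e+x)\le C(1+x)$, we have $\tilde\tau_T\le C(\bar\tau_T+1+\sqrt\kappa\,\bar d_T/T)$, which gives (5). $\square$

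## B Proofs in Section 5.1

**Lemma B.1.** *For every pattern,*

$$
\Lambda_T\le\min\Big\{\sqrt{18/\kappa}\,\Big(\frac1N\sum_iT_i^{-2}\Big)^{-1/2},\ \ 4\log(2+N/\kappa)\min_iT_i\Big\}.
$$

*Proof.* Let $n=k_T^\circ$. The values of $r_i$ at the ends of the $n$ phases form at most $T_i$ runs of the form $0,1,2,\dots$. By convexity, the sum of $(r_i+1)^2$ over these phases is at least $n^3/(3T_i^2)$.

Test (S) implies $\frac1N\sum_ir_i^2\le2$, and hence $\frac1N\sum_i(r_i+1)^2\le6$. Summing over the phases gives $n^2\cdot\frac1N\sum_iT_i^{-2}\le18$, which is the first bound.

Test (S) also implies $\cosh(2hr_i)\le1+N/(4\kappa)$, so $h(r_i+1)\le\log(2+N/\kappa)$. This bounds the length of every run and gives $hn\le T_i\log(2+N/\kappa)$. Since $\Lambda_T=4hn$, the second bound follows. $\square$

*Proof of Corollary 5.1.* We have $\tau(t,i)+1\le\pi_i$. Therefore $\bar\tau_T+1\le\bar\pi$ and $\Gamma_T\le2\sqrt\kappa\,\pi_{\rm rms}+\pi_{\max}$. Theorem 5.1 and (6) give the upper bound.

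Suppose a zero-respecting algorithm guarantees expected error $\epsilon$ after $T$ rounds. Exact gradients satisfy Assumption 2, so Theorem 5.2(b) gives $120\Lambda_T\ge\log(\Delta/(12\epsilon))$. For large enough $C$, Lemma B.1 then forces $T_i\ge2$ for every $i$. Hence $T>\pi_{\max}$ and $T_i\le2T/\pi_i$. Substituting this into the two bounds of Lemma B.1 and into Proposition 5.1 gives the three terms of the lower bound. $\square$

## C Proof of Theorem 5.2(b)

**Blocks.** Consider the positions $0,1,\dots,2T$. For each round $t$ in which device $i$ is active, give that device a *cut*. The cut lies between $2t-2$ and $2t-1$ if $i$ is odd, and between $2t-1$ and $2t$ if $i$ is even. The cuts of a device divide the positions into its *blocks*.

Assign a real variable $\alpha_J$ to each block $J$ of each device. Write $\alpha_{ij}$ for the variable of the block of device $i$ that contains $j$. Put

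$$
P_j=\frac1N\sum_ie^{\alpha_{ij}},\qquad Q_j=\frac1N\sum_ie^{-\alpha_{ij}},\qquad\zeta_j=\frac12\log\frac{P_j}{Q_j},\qquad\gamma=\frac{\kappa+1}{\kappa-1}.
$$

We use the convex program

$$
\text{minimize }\ \log P_0+\log Q_{2T}\quad\text{subject to}\quad\log P_j+\log Q_j\le2\log\gamma\quad(0\le j\le2T).\tag{15}
$$

Every feasible point satisfies

$$
\frac1N\sum_i\psi(\alpha_{ij}-\zeta_j)=\sqrt{P_jQ_j}-1\le\gamma-1\le64h^2 .\tag{16}
$$

In particular, $\frac1N\sum_i(\alpha_{ij}-\zeta_j)^2\le128h^2$. At least $\lfloor N/2\rfloor\ge N/3$ devices have no cut between $j$ and $j+1$. Minkowski's inequality over these devices gives

$$
|\zeta_{j+1}-\zeta_j|\le2\sqrt{384}\,h\le40h.\tag{17}
$$

Adding one constant to all variables leaves (15) unchanged. By (16) and (17), the feasible points with $\zeta_0=0$ form a compact set. So (15) has a minimizer, which we now fix. The theorem follows from the next two lemmas.

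**Lemma C.1 (The hard instance).** *There are quadratics satisfying Assumption 1, with $f(0)-f_*=\Delta$, on which every zero-respecting algorithm has error at least $\Delta P_0Q_{2T}/12$ after $T$ rounds.*

*Proof.* The point $\alpha=0$ is strictly feasible, so there are Karush–Kuhn–Tucker multipliers $\lambda_j\ge0$. Whenever $\lambda_j>0$, we have $P_jQ_j=\gamma^2$. Stationarity in $\alpha_J$, multiplied by $Ne^{-\alpha_J}$, reads

$$
\frac{\mathbf 1_{0\in J}}{P_0}+\sum_{j\in J}\frac{\lambda_j}{P_j}=e^{-2\alpha_J}\Big(\sum_{j\in J}\frac{\lambda_j}{Q_j}+\frac{\mathbf 1_{2T\in J}}{Q_{2T}}\Big).\tag{18}
$$

Add a position $-1$ to the first block of every device, and a position $2T+1$ to the last. These $2T+3$ positions are the coordinates of the instance. For $\chi>0$, define vectors $u$ and $z_1,\dots,z_N$ as follows.

| coordinate | $u$ | $z_i$ |
|---|---|---|
| $-1$ | $P_0^{-1/2}$ | $0$ |
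| $0\le j\le2T$ | $\sqrt{\lambda_j/P_j}$ | $e^{-\alpha_{ij}}\sqrt{\lambda_j/Q_j}$ |
| $2T+1$ | $\chi$ | $\sqrt{\chi^2+e^{-2\alpha_{i,2T}}/Q_{2T}}$ |

Let $\bar z=\frac1N\sum_iz_i$. For $0\le j\le2T$, we have $\bar z_j=\sqrt{\lambda_jQ_j}=\gamma u_j$. The ratio $\bar z_{2T+1}/\chi$ decreases continuously from $\infty$ to $1$ as $\chi$ grows. Choose $\chi$ so that this ratio equals $\gamma$.

Jensen's inequality for the convex function $b\mapsto\sqrt{\chi^2+b^2}$ gives $\gamma\chi\ge\sqrt{\chi^2+Q_{2T}}$. Thus

$$
\chi^2\ge\frac{Q_{2T}}{\gamma^2-1}.\tag{19}
$$

By (18), the vectors $u$ and $z_i$ have equal norms on each block of device $i$. On each block, a reflection or the identity therefore maps one to the other. Together these maps form a symmetric orthogonal block-diagonal matrix $M_i$ with $M_iu=z_i$. Define

$$
f_i(w)=\frac{L+\mu}4\|w\|^2-\frac{L-\mu}4\langle w,M_iw\rangle-\frac{L+\mu}2u_{-1}w_{-1}.
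$$

Every eigenvalue of the Hessian is $\mu$ or $L$. Since $\bar z_{-1}=0$ and $\bar z_j=\gamma u_j$ for $j\ge0$, we have $\nabla f(u)=0$. Hence $w_*=u$ and $f(0)-f_*=(L+\mu)/(4P_0)$.

We claim that all gradients computed through round $t$ are supported on coordinates at most $2t-1$. By induction, a device active in round $t$ initially knows only coordinates at most $2t-3$. These lie to the left of its cut for round $t$. Its gradient map preserves the span of the coordinates to the left of that cut, however many local steps it takes. This proves the claim.

The output $w$ therefore has $w_{2T+1}=0$, so $f(w)-f_*\ge\mu\chi^2/2$. By (19) and $\kappa\ge2$,

$$
\frac{f(w)-f_*}{f(0)-f_*}\ge\frac{2P_0Q_{2T}}{(\kappa+1)(\gamma^2-1)}=\frac{(\kappa-1)^2}{2\kappa(\kappa+1)}P_0Q_{2T}\ge\frac{P_0Q_{2T}}{12}.
$$

Rescaling the linear term makes $f(0)-f_*=\Delta$ and preserves this bound. $\square$

**Lemma C.2 (Comparison with test (S)).** *We have $P_0Q_{2T}\ge e^{-120\Lambda_T}$.*

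*Proof.* Cauchy–Schwarz gives $P_jQ_j\ge1$, so $P_0Q_{2T}\ge e^{\zeta_0-\zeta_{2T}}$. Let $m=\lfloor(\zeta_{2T}-\zeta_0)/(160h)\rfloor$. It suffices to prove that $k_T^\circ\ge m/2$. Indeed, (S) holds in round 1, so $k_T^\circ\ge1$, and then

$$
\zeta_{2T}-\zeta_0\le160h(2k_T^\circ+1)\le480hk_T^\circ=120\Lambda_T .
$$

We may assume $m\ge1$. For $1\le l\le m$, let $t_l$ be the first round $t$ with $\zeta_{2t}\ge\zeta_0+160hl$. By (17), the overshoot is at most $80h$. The rounds $t_l$ therefore increase strictly, and consecutive values $\zeta_{2t_l}$ increase by at least $80h$. Define

$$
\rho_{i,l}=\#\{l'<l:\ t_{l'}\ge t_l-\tau(t_l,i)\}.
$$

Fix $i$, and group the indices $l$ by the last active round $t_l-\tau(t_l,i)$. Within a group, $\alpha_{i,2t_l}$ is constant and $\rho_{i,l}$ takes the values $0,1,2,\dots$ in order. Any $\rho+1$ of the numbers $\zeta_{2t_l}$ span a range of at least $80h\rho$. So the $(\rho+1)$-st smallest value of $|\alpha_{i,2t_l}-\zeta_{2t_l}|$ in the group is at least $40h\rho$. It follows that

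$$
400\sum_l\psi(2h\rho_{i,l})\le\sum_l\psi(40h\rho_{i,l})\le\sum_l\psi(\alpha_{i,2t_l}-\zeta_{2t_l}).
$$

Average over $i$ and apply (16). By Markov's inequality, at least $m/2$ indices $l$ satisfy

$$
\frac1N\sum_i\psi(2h\rho_{i,l})\le4h^2 .\tag{20}
$$

Let $v_1<v_2<\cdots$ be the corresponding rounds. We show by induction that $k^\circ_{v_b}\ge b$ for every $b$.

Suppose this holds for all smaller indices and fails at $b$. Then the round $v_b$, say $v_b=t_l$, lies in phase $b-1$ and does not end it. Device $i$ was last active in round $t'=t_l-\tau(t_l,i)$. By the induction hypothesis, the phase of $t'$ is at least $\#\{b':v_{b'}<t'\}$. Hence

$$
r_i\le\#\{b'<b:\ v_{b'}\ge t'\}\le\rho_{i,l}.
$$

By (20), test (S) passes in round $v_b$, which is a contradiction. Thus $k_T^\circ\ge m/2$. $\square$

## D Proof of Proposition 5.1

The claim is trivial for $\sigma=0$, so assume $\sigma>0$. Put $H=\sum_i1/T_i$ and $\delta=\min\{\Delta,\ \sigma^2H/(8\mu N^2K)\}$. Consider the two one-dimensional instances

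$$
f_i^\pm(w)=\frac\mu2w^2\mp\frac{\beta w}{T_i},
$$

with independent $\mathcal N(0,\sigma^2)$ gradient noise. Choose $\beta>0$ so that the initial gap $\beta^2H^2/(2\mu N^2)$ equals $\delta$. Then $\beta^2\le\sigma^2/(4KH)$.

By the chain rule, the Kullback–Leibler divergence between the two transcripts is at most

$$
\sum_iKT_i\,\frac{(2\beta/T_i)^2}{2\sigma^2}=\frac{2K\beta^2H}{\sigma^2}\le\frac12 .
$$

Pinsker's inequality bounds their total variation distance by $1/2$. The output $w$ therefore satisfies $\mathbb P_+(w\le0)+\mathbb P_-(w>0)\ge1/2$. On each of these events, the error for the corresponding instance is at least $\delta$. One of the two instances thus has expected error at least $\delta/4$. $\square$
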